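# Morphology-Independent Determination of Weak Synaptic Conductances in Passive Dendrites: Exactly Four Moments Survive the Space Clamp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dendrites distort the conductance reported by a somatic clamp, and the distortion depends on where the synapses lie. We ask which weighted time integrals of the local excitatory and inhibitory conductances, summed over synapses, can still be measured whatever the morphology and the input locations. We consider passive trees with a uniform membrane time constant $\tau$, an ideal voltage clamp, and repeatable inputs of finite duration. In the weak-input limit, over a class of neurons defined by explicit a priori bounds, these integrals form a space of dimension four. It is spanned by the integral and the first moment of the total conductance, and by the integrals of the two separate conductances against $e^{t/\tau}$. With sinusoidal commands and data error $\delta$, each has optimal worst-case error $\delta^{\theta+o(1)}$. Here $\theta=(2/\pi)\arccos(\tau_c/\tau)$, and $\tau_c$ bounds the slowest time constant under clamp. For every other continuous weight, the worst-case error of every method stays bounded away from zero, even if the morphology is known and the reversal potentials can be changed. We also give a formula that bounds the integrated local conductance from below at any input strength. It is exact for spatially uniform input, and its error is at most quadratic in the nonuniform part.

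## Introduction

Excitatory and inhibitory conductances act mostly on dendrites, yet most of what is known about them has been inferred from an electrode at the soma. The standard procedure holds the soma at several constant potentials $V$ and fits the synaptic current by a line $I_{\rm syn}=-kV+I_0$. It then reads off the conductances from

$$k=G_E+G_I,\qquad I_0=\varepsilon_EG_E+\varepsilon_IG_I, \tag{1}$$

where $\varepsilon_E$ and $\varepsilon_I$ are the reversal potentials relative to rest. These relations hold in an isopotential cell. In a cell with dendrites they fail, because the clamp does not control the potential at the synapses [4, 5].

A signal is attenuated once on its way from the soma to a synapse and once on its way back [6, 7]. Li, Zhang, Zhou and Cai [1] showed that the slope and the intercept are therefore distorted differently (see also [2]). They proposed to measure an *effective* conductance, which includes the dendritic filtering, from intercepts recorded at two values of a reversal potential.

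Local quantities have also been recovered, under restrictions on the input. The voltage jump method of Häusser and Roth [8] estimates the time course of a remote conductance. The two-step clamp of Wang, McLaughlin, Zhou and Li [3] recovers the mean and time constant of the local conductance of a single input. For multiple inputs, that work returns to effective conductances.

This leaves a basic question. Suppose that any number of synapses, with unrelated time courses, are active at unknown sites of an unknown tree. Which features of their summed *local* conductance can the somatic clamp measure?

We answer this question for weighted time integrals of weak inputs to passive trees. Up to linear combination, the measurable quantities are

$$\int (G_E+G_I)\,dt,\qquad \int t\,(G_E+G_I)\,dt,\qquad \int e^{t/\tau}G_E\,dt,\qquad \int e^{t/\tau}G_I\,dt. \tag{2}$$

We find the sharp exponent with which noise propagates into them. We prove that no other integral can be measured uniformly over morphologies, and that changing a reversal potential contributes exactly one of the four dimensions. Finally, for the first quantity in Eq. 2, we give an estimate with explicit error bounds at every input strength.

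Several ingredients are classical. The slowest mode of an unclamped passive tree is spatially uniform [9], and moments of dendritic signals were studied in [10]. Power laws for analytic continuation, including arcsine exponents, appear in [11, 12]. Our logarithmic formula borrows its form from the Beer–Lambert law of optics. A related comparison of uniform and nonuniform static conductances is in [13].

## Methods

*The passive neuron model*

The dendrites form a finite tree $\Gamma$ of cylinders with arbitrary lengths and diameters, rooted at the soma $o$. The membrane time constant $\tau$ is uniform and known, and we take it as the unit of time. Let $m$ be the capacitance measure of the dendrites, and put $C=m(\Gamma)$. With $r(x)$ the axial resistance per unit length, put

$$\mathcal E(f,h)=\int_\Gamma f'h'\,\frac{dx}{r},\qquad \mathcal E(f)=\mathcal E(f,\bar f).$$

Let $H^1_0$ consist of the continuous functions of finite energy that vanish at $o$.

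For $q=E,I$, the input $g_q(t)$ is a finite sum of terms. Each term is a bounded, measurable, nonnegative function of time, vanishing outside $[0,D]$, multiplied by a finite positive measure on $\Gamma\setminus\{o\}$. This includes point synapses and distributed input. The summed local conductance is $G_q(t)=g_q(t)(\Gamma)$. We write $g=g_E+g_I$ and $G=G_E+G_I$, and we assume $\varepsilon_E\ne\varepsilon_I$.

Under the command $V$, the potential satisfies $v(o,t)=V(t)$ and

$$\frac{d}{dt}\int vf\,dm+\int vf\,dm+\mathcal E(v,f)=\sum_q\int(\varepsilon_q-v)f\,dg_q(t),\qquad f\in H^1_0. \tag{3}$$

This is the cable equation with sealed tips and current conservation at branch points.

Let $\mathcal L$ be the self-adjoint operator of the form $(\mathcal E,H^1_0)$ in $L^2(m)$. We call its eigenvalues *rates* and denote the least one by $\mu_{\min}>0$. The slowest clamp transient has time constant $1/(1+\mu_{\min})$.

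We measure input strength by the *saturation* $\kappa$, the least number such that

$$\int|f|^2\,dg(t)\le\kappa\,\mathcal E(f)\qquad\text{for all } t \text{ and all } f\in H^1_0.$$

By Cauchy–Schwarz, $\kappa\le R\sup_tG(t)$, where $R$ is the largest axial resistance from the soma to a tip.

*The measurement model*

Without input, the command $V=e^{(z-1)t}$ sustains the potential $e^{(z-1)t}\varphi_z(x)$, where

$$\varphi_z=1-z(\mathcal L+z)^{-1}1. \tag{4}$$

We take this as the state of the cell for $t\le0$. For $x\neq o$, $\varphi_z(x)$ is the Laplace transform of $f_x(t)=(\mathcal Le^{-t\mathcal L}1)(x)$. This is the probability density of the time that the diffusion generated by $-\mathcal L$ needs to reach $o$ from $x$. In particular, $|\varphi_z|\le1$ for $\operatorname{Re}z\ge0$.

The synaptic current $I_{\rm syn}$ is the clamp current without input minus the clamp current with input, under the same command. The somatic membrane cancels in this difference. Since $I_{\rm syn}$ is linear in $(V,\varepsilon_E,\varepsilon_I)$, the command $e^{(z-1)t}$ gives

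$$\int_0^\infty e^{-(z'-1)t}I_{\rm syn}(t)\,dt=\varepsilon_EA_E(z')+\varepsilon_IA_I(z')-S(z,z'). \tag{5}$$

The function $S$ generalizes the slope, with constant commands corresponding to $z=1$. The function $A_q$ is the transform of the effective conductance reported by the intercept method under voltage clamp.

The *full data* are $S$, $A_E$ and $A_I$ on $\operatorname{Re}z=\operatorname{Re}z'=1$. They require only sinusoidal commands and one change of reversal potential. The *fixed-reversal data* are $S$ and $\varepsilon_EA_E+\varepsilon_IA_I$ on the same lines.

Fix $\lambda,D,B>0$. For $0<\eta\le1$, let $\mathcal N_\eta$ be the class of all trees and inputs with

$$\mu_{\min}\ge\lambda,\qquad G(t)\le1,\qquad \kappa\le\eta,\qquad \kappa C\le B. \tag{6}$$

The first condition bounds the clamp time constant by $\tau_c=1/(1+\lambda)$. The second fixes the unit of conductance. The last limits how concentrated the input is. It holds, for example, if $RC\le B$ or if $g\le B\lambda\,m/C$.

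For continuous real weights $w=(w_E,w_I)$ on $[0,D]$, not both zero, define the moment

$$M_w=\int_0^D\big(w_EG_E+w_IG_I\big)\,dt.$$

An estimator is an arbitrary function of the data, each value of which may be wrong by at most $\delta$, where $0<\delta\le1$. Let ${\rm Err}_w(\delta,\eta)$ be the infimum, over all estimators, of the worst-case error in $M_w$ on $\mathcal N_\eta$.

## Results

**Exact form of the slope and the intercept**

We first express the data in terms of the input. Write

$$\langle f,h\rangle=\int_0^D\!\!\int fh\,dg(t)\,dt,\qquad \|f\|^2=\langle f,\bar f\rangle.$$

For $\|f\|<\infty$, let $y=Pf$ be the variational solution, with values in $H^1_0$ and $y(0)=0$, of

$$\frac d{dt}\int yh\,dm+\mathcal E(y,h)+\int yh\,dg=\int fh\,dg,\qquad h\in H_0^1.$$

Testing with $\bar y$ gives

$$\int_0^D\mathcal E(y)\,dt\le\operatorname{Re}\langle f,\bar y\rangle. \tag{7}$$

The left side is at least $\|y\|^2/\kappa$. Hence $\|P\|\le\kappa$.

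The substitution $u=e^tv$ removes the leak from Eq. 3. With $\rho_q=dg_q/dg$, the command $e^{(z-1)t}$ then gives

$$u=e^{zt}\varphi_z+y,\qquad y=Pf,\qquad f=e^t\sum_q\varepsilon_q\rho_q-e^{zt}\varphi_z.$$

Thus $y$ solves the leak-free cable equation with the current source $j=(f-Pf)\,g$. By conservation of charge,

$$e^tI_{\rm syn}=j(\Gamma)-\frac d{dt}\int y\,dm.$$

By Eq. 4, the Laplace transform of the right side at $z'$ is $\langle e^{-z't}\varphi_{z'},(1-P)f\rangle$. Comparison with Eq. 5 yields

$$S(z,z')=\big\langle e^{-z't}\varphi_{z'},(1-P)e^{zt}\varphi_z\big\rangle,\qquad A_q(z)=\big\langle e^{-zt}\varphi_z,(1-P)e^t\rho_q\big\rangle. \tag{8}$$

These expressions are holomorphic for $z,z'\notin(-\infty,-\mu_{\min}]$. Dropping $P$ gives their first-order parts, which we denote by $S^0$ and $A^0_q$.

**Moments that do not depend on location**

At first order, morphology and location enter only through $\varphi_z$. But $\varphi_0\equiv1$ on every tree. In physical terms, a command that decays like $e^{-t/\tau}$ keeps the unstimulated tree isopotential. Weighting the recorded current by $e^{t/\tau}$ restores the charge that leaks away on the return path. Eq. 8 therefore gives

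$$S^0(0,0)=\int G\,dt,\qquad \tfrac12(\partial_z-\partial_{z'})S^0(0,0)=\int tG\,dt,\qquad A_q^0(0)=\int e^tG_q\,dt. \tag{9}$$

In the middle identity the two derivatives of $\varphi$ cancel, because the outward and return delays are equal. Eq. 9 holds for any number of synapses on any tree.

**Classification of the measurable moments**

The command used in Eq. 9 grows without bound into the past, so its use carries a cost in accuracy. The next result determines that cost and shows that Eq. 9 is a complete list. Put

$$\theta=\frac2\pi\arccos\frac1{1+\lambda}.$$

**Theorem 1.** *In the following statements, $c_1,c_2>0$ are independent of $\delta$ and $\eta$.*

*(a) Suppose that*

$$w_q(t)=\alpha+\beta t+\gamma_qe^t\qquad(q=E,I), \tag{10}$$

*with $\alpha$ and $\beta$ common to both types. Then, for the full data and any $0<\theta_-<\theta<\theta_+$,*

$$c_1\delta^{\theta_+}\le{\rm Err}_w(\delta,\eta)\le c_2\big(\delta^{\theta_-}+\eta\big).$$

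*(b) If $w$ is not of this form, then ${\rm Err}_w(\delta,\eta)\ge c_1$.*

*(c) For the fixed-reversal data, (a) and (b) hold once Eq. 10 is supplemented by the condition $\gamma_q=\gamma\varepsilon_q$ for some $\gamma$.*

*The upper bounds use no knowledge of the morphology beyond Eq. 6. The lower bounds hold even if the estimator is given the morphology.*

The proof occupies the next four subsections. The letter $c$ denotes positive constants independent of $\delta$, $\eta$ and the member of $\mathcal N_\eta$.

**Recovery from sinusoidal commands**

We begin with the upper bounds. Put $a=1+\lambda$ and $\xi_0=\arcsin(1/a)$, so that $\theta=1-2\xi_0/\pi$. Fix $b\in(\xi_0,\pi/2)$ and substitute

$$z=1-a\sin\xi,\qquad 0\le\operatorname{Re}\xi\le b.$$

Then $\operatorname{Re}z\le1$. The line $\operatorname{Re}\xi=0$ maps to $\operatorname{Re}z=1$, and $\xi_0$ maps to $z=0$.

The image of the strip is bounded on the left by a hyperbola. Its vertex lies to the right of $-\lambda$, and its asymptotes are not horizontal. Hence $|\mu+z|\ge c(\mu+|z|)$ throughout the image, for all $\mu\ge\lambda$. By the spectral theorem and Eq. 6,

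$$\int|\varphi_z|^2dg\le2G+2\kappa\,\mathcal E(\varphi_z-1)\le2+2\kappa C\sup_{\mu\ge\lambda}\frac{\mu|z|^2}{|\mu+z|^2}\le c(1+|z|). \tag{11}$$

Take two members of $\mathcal N_\eta$, possibly with different trees, whose data differ by at most $2\delta$. Let $\Delta S$ be the difference of their slopes, and set

$$F(\xi,\xi')=\frac{e^{(z'-1)D}\,\Delta S(z,z')}{(2-z)(2-z')}.$$

For $0\le t\le D$ we have $|e^{zt}|\le e^D$ and $|e^{(z'-1)D-z't}|\le1$. Together with Eqs. 8 and 11, this shows that $|F|\le c$ on the product of the two strips. Moreover, $|F|\le2\delta$ when $\xi$ and $\xi'$ are both imaginary.

Let $\sigma=\max(\operatorname{Re}\xi,\operatorname{Re}\xi')>0$. Apply Hadamard's three-lines theorem to

$$\zeta\mapsto F\Big(i\operatorname{Im}\xi+\frac{\zeta}{\sigma}\operatorname{Re}\xi,\ \ i\operatorname{Im}\xi'+\frac{\zeta}{\sigma}\operatorname{Re}\xi'\Big),\qquad 0\le\operatorname{Re}\zeta\le b.$$

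At $\zeta=\sigma$ it gives $|F(\xi,\xi')|\le c\,\delta^{1-\sigma/b}$. Choosing $b$ close to $\pi/2$, we obtain

$$|\Delta S|\le c\,\delta^{\theta_-}\quad\text{on a fixed neighborhood of }(0,0),\text{ and at }(\tfrac12,0). \tag{12}$$

Cauchy's estimate gives the same bound for the first derivatives at $(0,0)$. The one-variable version of the argument gives it for $\Delta A_q$ at $0$ and $\frac12$. With fixed-reversal data, it gives the bound for $\varepsilon_E\Delta A_E+\varepsilon_I\Delta A_I$ instead.

By Eq. 11 and $\|P\|\le\eta$, all these quantities differ from their first-order parts by at most $c\eta$. Eq. 9 now shows that $|\Delta M_w|\le c(\delta^{\theta_-}+\eta)$ for the weights in (a) and (c). The upper bounds are therefore attained by reporting $M_w$ for any member of $\mathcal N_\eta$ that fits the data within $\delta$.

**Neurons with prescribed differences**

For the lower bounds we construct two inputs on one tree. If their data differ by at most $2\delta$, the average of the two data sets is compatible with both. Every estimator then errs by at least $|\Delta M_w|/2$ on one of them.

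For a finite set $J$ of distinct numbers greater than $\lambda$, put

$$\Phi_J(z)=\prod_{\mu\in J}\frac{\mu}{\mu+z}.$$

When $J$ has one or two elements, there is a chain of isopotential compartments, attached to the soma, whose rates are $J$ and whose last compartment has capacitance $1$ and $\varphi_z=\Phi_J(z)$.

- For $J=\{\mu\}$, join a single compartment to the soma by the conductance $\mu$.
- For $J=\{\mu,\mu'\}$, use a first compartment of capacitance $C_1=\sqrt{\mu\mu'}/(\sqrt\mu-\sqrt{\mu'})^2$. Join it to the soma by the conductance $C_1\sqrt{\mu\mu'}$, and to the last compartment by $\sqrt{\mu\mu'}$. The resulting matrix $\mathcal L$ has trace $\mu+\mu'$ and determinant $\mu\mu'$.

Let $C_J\ge1$ be the total capacitance of this chain.

A *pattern* $h$ is a finite list of such sets $J_i$, each carrying two real functions $h_{E,i},h_{I,i}\in C_c^\infty(0,D)$ of arbitrary sign. With $\hat h(p)=\int e^{-pt}h(t)\,dt$, define

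$$\begin{aligned}
S[h](z,z')&=\sum_{q,i}\hat h_{q,i}(z'-z)\,\Phi_{J_i}(z)\Phi_{J_i}(z'),\\
A_q[h](z)&=\sum_i\hat h_{q,i}(z-1)\,\Phi_{J_i}(z),\\
M_w[h]&=\sum_{q,i}\int w_qh_{q,i}\,dt.
\end{aligned} \tag{13}$$

Put $H_i=\max_t(|h_{E,i}|+|h_{I,i}|)$ and $|h|=\sum_iC_{J_i}H_i$. Entries with $H_i=0$ are discarded.

**Lemma.** *Suppose that $0<|h|\le\min(1,B\lambda/2)$. For every $\eta$, there are pairs in $\mathcal N_\eta$ that share a tree, have $\Delta M_w=M_w[h]$, and have $\Delta S$ and $\Delta A_q$ arbitrarily close to $S[h]$ and $A_q[h]$. The approximation is uniform on $\operatorname{Re}z=\operatorname{Re}z'=1$, and for $A_q$ also on $0\le z\le1$.*

*Proof.* Attach all the chains to the soma, multiplying the capacitances and conductances of the $i$th by $H_i$. The clamp decouples them. On the last compartment of the $i$th chain, let the first input be the positive part of $h_{q,i}$ and the second input its negative part. The differences of $S^0$, $A^0_q$ and $M_w$ are then given by Eq. 13.

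We now pass to cylinders. Any positive axial resistance and capacitance are realized by some length and diameter. Replace each compartment by a cylinder with the same capacitance and a small resistance, and spread its input uniformly. Replace each resistor by a cylinder with the same resistance and a small capacitance.

As the small parameters tend to zero, the transfer matrices of the cylinders converge to those of the lumped elements, locally uniformly in $z$. Hence $\varphi_z$ converges locally uniformly in $\operatorname{Re}z\ge0$. By Hurwitz's theorem the least rate converges too. So eventually $\mu_{\min}>\lambda$ and $C\le2|h|$.

The convergence of the first-order data is uniform on the whole lines. Indeed, by the spectral theorem $\|\varphi_{1+i\omega}\|_{L^2(m)}$ decreases with $|\omega|$. It converges for each $\omega$, and its limit tends to zero as $|\omega|\to\infty$. Since both inputs satisfy $g\le m$, large frequencies contribute uniformly little.

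Finally, multiply all capacitances and axial conductances by a large number $\Lambda$, keeping the inputs fixed. This leaves $\varphi_z$ and the rates unchanged. Now $g\le m/\Lambda$, so

$$\kappa\le\frac1{\Lambda\lambda},\qquad \kappa C\le\frac{2|h|}{\lambda}\le B,\qquad G\le|h|\le1.$$

By Eq. 8 and $|\varphi_z|\le1$, the exact data differ from the first-order data by $O(\kappa)$, uniformly on the sets in the statement. Taking $\Lambda$ large completes the proof. ∎

**Inputs that the clamp cannot distinguish**

Suppose that a pattern has vanishing data and $M_w[h]\ne0$. After rescaling $h$, the Lemma gives ${\rm Err}_w\ge c$ for all $\delta$ and $\eta$. We now construct enough such patterns to prove (b) and its counterpart in (c).

Take three distinct rates $J=\{\mu_1,\mu_2,\mu_3\}$ greater than $\lambda$. Put $\psi_j(z)=1/(\mu_j+z)$, and expand $\Phi_J=\sum_jd_j\psi_j$. Since $\Phi_J(z)=O(z^{-3})$ at infinity, we have $\sum d_j=\sum d_j\mu_j=0$. It follows that

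$$\sum_jd_j\mu_j^n\,\psi_j(z)=(-z)^n\Phi_J(z),\qquad n=0,1,2. \tag{14}$$

Given a real $\chi\in C_c^\infty(0,D)$, form the symmetric matrix

$$\nu_{jl}(t)=d_jd_l\big[\chi''(t)-(\mu_j-\mu_l)^2\chi(t)\big].$$

Let $J_1,\dots,J_6$ be the subsets of $J$ with one or two elements, and write $\Phi_{J_i}=\mathbf k_i\cdot\psi$. The vectors $\mathbf k_i$ are nonzero multiples of the three coordinate vectors and of their three differences. The matrices $\mathbf k_i\mathbf k_i^{\mathsf T}$ therefore form a basis of the symmetric $3\times3$ matrices. So we may write $\nu(t)=\sum_ih_i(t)\,\mathbf k_i\mathbf k_i^{\mathsf T}$. By Eq. 14,

$$\sum_i\hat h_i(p)\Phi_{J_i}(z)\Phi_{J_i}(z')=\psi(z)^{\mathsf T}\hat\nu(p)\psi(z')=\big[p^2-(z-z')^2\big]\hat\chi(p)\,\Phi_J(z)\Phi_J(z').$$

Regard $(h_i)$ as a pattern of a single synaptic type. Substitute first $p=z'-z$, then $z=z'=0$, and then $p=z-1$ with $z'=0$. This gives

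$$S[h]=0,\qquad \sum_ih_i=\chi'',\qquad A[h](z)=(1-2z)\,\hat\chi(z-1)\,\Phi_J(z). \tag{15}$$

Thus the summed conductance can change by the second derivative of an arbitrary pulse while the first-order slope stays the same for every command.

To cancel the intercept as well, put $\chi_\mu=\chi+(\chi+\chi')/\mu$. Then

$$\hat\chi_\mu(z-1)=(1+z/\mu)\,\hat\chi(z-1). \tag{16}$$

Use $\chi_{\mu_3}$ in place of $\chi$ in Eq. 15. By Eq. 16, $A[h]$ no longer depends on $\mu_3$. Subtracting the patterns for two values of $\mu_3$ gives a pattern with $S=A=0$ whose sum is a nonzero multiple of $(\chi+\chi')''$. It may be assigned to either type $q$. So ${\rm Err}_w\ge c$ unless

$$\int w_q\,(\chi+\chi')''\,dt=0\qquad\text{for all }\chi\text{ and both }q.$$

This says that $w_q'''=w_q''$ as distributions. Hence $w_q\in\operatorname{span}\{1,t,e^t\}$.

Next, place $\chi_\mu$ on the single compartment $J=\{\mu\}$. By Eq. 16 its intercept is $\hat\chi(z-1)$, whatever $\mu$ is. The difference for two values of $\mu$ is a pattern $h$ with $A=0$ whose sum is a nonzero multiple of $\chi+\chi'$. Put $h_E=h$ and $h_I=-h$, so that $S=0$ as well. Then ${\rm Err}_w\ge c$ unless

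$$\int(w_E-w_I)(\chi+\chi')\,dt=0\qquad\text{for all }\chi.$$

This says that $w_E-w_I$ is a multiple of $e^t$. The two conditions together are Eq. 10, which proves (b).

For fixed-reversal data there is one further pattern. Take $h$ from Eq. 15 and put

$$h_E=-\varepsilon_Ih,\qquad h_I=\varepsilon_Eh. \tag{17}$$

Both $S$ and $\varepsilon_EA_E+\varepsilon_IA_I$ vanish. For $w$ as in Eq. 10, the moment of this pattern is $(\varepsilon_E\gamma_I-\varepsilon_I\gamma_E)\int e^t\chi\,dt$. So ${\rm Err}_w\ge c$ unless $\gamma_q=\gamma\varepsilon_q$, as claimed in (c).

**Sharpness of the exponent**

It remains to prove the lower bound in (a). This also gives the corresponding bound in (c), because the fixed-reversal data are linear combinations of the full data.

Choose real $\chi_E,\chi_I\in C^\infty_c(0,D)$ with $M_0=\sum_q\int w_q\chi_q\,dt\ne0$. Use single compartments with rates $\mu(\sigma)=a\cosh\sigma-1>\lambda$, for $\sigma>0$. Give them the inputs $\chi_q$, weighted by the signed measure

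$$2\cos(N\sigma)\,e^{-\sigma^2}\,\frac{d\sigma}{\mu(\sigma)}.$$

Its total variation is at most $\sqrt\pi/\lambda$ for every $N>0$. With integrals in place of sums, Eq. 13 becomes

$$\begin{aligned}
S&=(\hat\chi_E+\hat\chi_I)(z'-z)\int_{\mathbb R}\frac{e^{iN\sigma-\sigma^2}\,\mu}{(\mu+z)(\mu+z')}\,d\sigma,\\
A_q&=\hat\chi_q(z-1)\int_{\mathbb R}\frac{e^{iN\sigma-\sigma^2}}{\mu+z}\,d\sigma,\qquad\quad
M_w=M_0\int_{\mathbb R}\frac{e^{iN\sigma-\sigma^2}}{\mu}\,d\sigma.
\end{aligned}$$

Let $\sigma_0=\arccos(1/a)=\pi\theta/2$. Fix $b\in(\sigma_0,\pi/2)$ and move each contour to $\operatorname{Im}\sigma=b$. For $\operatorname{Re}z=1$ and $0\le\operatorname{Im}\sigma\le b$, we have

$$\operatorname{Re}(\mu+z)\ge a\cos b\,\cosh(\operatorname{Re}\sigma),\qquad|\mu|\le(a+1)\cosh(\operatorname{Re}\sigma).$$

The first two integrals therefore meet no pole, and the data are $O(e^{-Nb})$ uniformly in the frequencies. The third meets one simple pole, at $i\sigma_0$. Hence

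$$M_w=M_0\,\frac{2\pi e^{\sigma_0^2}}{a\sin\sigma_0}\,e^{-N\sigma_0}+O(e^{-Nb}).$$

The function $\mu/(\mu+z)$ is bounded and Lipschitz in $\mu$, uniformly on $\operatorname{Re}z=1$. We may therefore replace the signed measure by a finite sum of point masses, with no larger variation and with arbitrarily small errors in the data and in $M_w$. A rescaling independent of $N$ then makes the Lemma applicable.

For small $\delta$, choose $N$ so that $e^{-Nb}$ is a small fixed multiple of $\delta$. This gives ${\rm Err}_w\ge c\,\delta^{\sigma_0/b}$. The bound extends to all $\delta\le1$ because ${\rm Err}_w$ is nondecreasing in $\delta$. Taking $b$ close to $\pi/2$ completes the proof of Theorem 1. ∎

**Necessity of changing the reversal potential**

The same construction decides whether an electrical protocol could replace the change of reversal potential in the intercept method.

**Corollary.** *Let $\varepsilon_I\ne0$ and $0\le z\le1$. The optimal worst-case error on $\mathcal N_\eta$ in estimating $A_E(z)$ from fixed-reversal data tends to zero as $\delta,\eta\to0$ if and only if $z=\frac12$.*

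*Proof.* The pattern in Eq. 17 has vanishing fixed-reversal data, while

$$A_E(z)=-\varepsilon_I(1-2z)\hat\chi(z-1)\Phi_J(z).$$

By the Lemma, this excludes every $z\ne\frac12$. Conversely, Eq. 8 gives

$$S^0(\tfrac12,0)=\langle1,e^{t/2}\varphi_{1/2}\rangle=A^0_E(\tfrac12)+A_I^0(\tfrac12).$$

By Eq. 12 and its one-variable version, both $A_E+A_I$ and $\varepsilon_EA_E+\varepsilon_IA_I$ are therefore determined at $z=\frac12$ within $c(\delta^{\theta_-}+\eta)$. Since $\varepsilon_E\ne\varepsilon_I$, so is $A_E(\frac12)$. ∎

In particular, when $\varepsilon_I\neq0$, even the plain time integral $A_E(1)$ of the effective conductance cannot be measured uniformly over morphologies at fixed reversal potentials.

**Integrated conductance at arbitrary input strength**

We now drop the restrictions in Eq. 6. Apply a unit voltage impulse to the soma at time $s$. Let $i_g(s,t)$ be the current that returns from the dendrites at time $t>s$, after subtracting the current recorded with the same input and no impulse. Let $i_0(t-s)$ be the corresponding current without input. Define

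$$Q=\iint_{s<t}e^{t-s}\,i_0(t-s)\,\log\frac{i_0(t-s)}{i_g(s,t)}\;ds\,dt. \tag{18}$$

This quantity involves only somatic currents and $\tau$.

**Theorem 2.** *For every passive tree and every input as in Methods,*

$$S(0,0)\le Q\le\int G\,dt.$$

*Suppose further that $g=\gamma(t)m+\tilde g$, where $\gamma(t)m$ and $\tilde g$ are nonnegative inputs ($\gamma=0$ is allowed). Let $\tilde G(x,t)$ be the mass of $\tilde g(t)$ distal to $x$. Then*

$$\int G\,dt-Q\le\int\!\!\int_\Gamma r(x)\,\tilde G(x,t)^2\,dx\,dt. \tag{19}$$

*In particular, $Q=\int G\,dt$ for spatially uniform input of any strength and time course.*

*Proof.* Put $n(t)=e^ti_0(t)$ and $n_g(s,t)=e^{t-s}i_g(s,t)$. These are the returning currents for the leak-free equation. Without input, the impulse produces the profile $f_x(t-s)$. Hence $n(t)=\int\mathcal L^2e^{-t\mathcal L}1\,dm>0$, and

$$n(t_1+t_2)=\int f_x(t_1)f_x(t_2)\,dm(x),\qquad\int_0^\infty t\,n(t)\,dt=C. \tag{20}$$

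With input, the impulse produces a profile $u_s$ with $0\le u_s(x,t')\le f_x(t'-s)$, by the maximum principle. Duhamel's formula gives

$$n(t-s)-n_g(s,t)=\int_s^t\!\!\int u_s(x,t')f_x(t-t')\,dg(t')\,dt'. \tag{21}$$

Let $K_g(s,t)$ be the right side with $f_x(t'-s)$ in place of $u_s$. Each $f_x$ is a probability density, and $\int u_s\,ds$ is the response $(1-P)1$ to a constant command in the leak-free equation. Tonelli's theorem therefore gives

$$\iint K_g\,ds\,dt=\int G\,dt,\qquad\iint(n-n_g)\,ds\,dt=S(0,0).$$

The first assertion will follow once we show that, for almost every $(s,t)$,

$$n-n_g\le n\log(n/n_g)\le K_g. \tag{22}$$

The left inequality is $1-x\le\log(1/x)$.

For the right inequality, suppose first that $g$ vanishes within a time $\ell<(t-s)/2$ of both $s$ and $t$. Run the diffusion $X$ from time $s+\ell$ to time $t-\ell$, killing it at $o$. Start it with the measure $f_x(\ell)\,dm(x)$, and weight each surviving path by $f_{X_{t-\ell}}(\ell)/n(t-s)$. By Eq. 20 and the semigroup property, this defines a probability law.

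Let $Z\ge0$ be the integral of $g$ against the local time of the path, with local time normalized by $m$. The Feynman–Kac formula gives $n_g=n\,\mathbb Ee^{-Z}$, and the Markov property gives $K_g=n\,\mathbb EZ$. Jensen's inequality now yields the right inequality in Eq. 22.

For general $g$, let $g_\ell$ be $g$ switched off within a time $\ell$ of $s$ and $t$. Duhamel's formula and the maximum principle give $0\le n_{g_\ell}-n_g\le K_{g-g_\ell}$. This tends to zero with $\ell$ wherever $K_g<\infty$, which is almost everywhere. This proves Eq. 22.

Adding $\gamma(t)m$ to an input multiplies $n_g(s,t)$ by $\exp(-\int_s^t\gamma)$. By Eq. 20, this raises $Q$ by $C\int\gamma\,dt$, which is exactly the increase in $\int G\,dt$. To prove Eq. 19 we may therefore take $g=\tilde g$. With $y=P1$, we have

$$\int G\,dt-Q\le\int G\,dt-S(0,0)=\langle1,y\rangle.$$

Let $W$ be the right side of Eq. 19. Write $y$ as the integral of $\partial_xy$ along the path from the soma. Then Cauchy–Schwarz and Eq. 7 give

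$$\langle1,y\rangle=\int\!\!\int_\Gamma\tilde G\,\partial_xy\,dx\,dt\le W^{1/2}\Big(\int\mathcal E(y)\,dt\Big)^{1/2}\le W^{1/2}\langle1,y\rangle^{1/2}.$$

Hence $\langle1,y\rangle\le W$. ∎

By truncation and monotone convergence, the bound $Q\le\int G\,dt$ and Eq. 19 extend to bounded integrable inputs of unlimited duration. These include the double-exponential pulses used in [1].

## Discussion

For weak inputs to passive trees, the space clamp leaves a short and definite list of local quantities measurable. The integrated conductance and its mean arrival time can be obtained however many synapses are active. The second moment of the time course cannot be measured uniformly over morphologies. Neither can the separate integrals of excitation and inhibition.

Prior knowledge of the time courses changes this. Suppose that $G_q(t)=F_qu_q(t)$, with known nonzero pulses $u_q\ge0$ and unknown strengths $F_q$, and that $\varepsilon_I\le0<\varepsilon_E$. Then $\int G\,dt$ and $\int e^t(\varepsilon_EG_E+\varepsilon_IG_I)\,dt$ give a nonsingular linear system for $F_E$ and $F_I$. To first order, both local strengths are thus determined without changing a reversal potential.

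The ball-and-stick neuron of [1] illustrates the size of these effects. It has $\tau=20$ ms, a slowest clamp time constant of $4.5$ ms, and hence $\theta\approx0.85$. For a weak synapse $420\ \mu$m from the soma, the time-integrated voltage-clamp intercept and slope report $75\%$ and $56\%$ of the local conductance, whereas Eq. 9 reports all of it. At finite strength, Eq. 19 bounds the relative deficit of $Q$ by the peak conductance times the axial resistance to the synapse, which is $535$ M$\Omega$. The bound is under $6\%$ at $0.1$ nS, and it is unaffected by a uniform background of any size. It is uninformative for a single synapse of several nanosiemens at that site.

The lower bounds in Theorem 1 are worst-case statements, obtained from very weak inputs on beaded dendrites. They do not prevent more from being recovered on a particular tree, or for a single input as in [3, 8]. We have not determined whether the term $\eta$ in Theorem 1 can be removed, nor how noise propagates through Eq. 18. The analysis also excludes voltage-gated channels, nonuniform resting time constants and electrode resistance. Simulations and recordings will be needed to assess how much these affect the four moments.

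## References

1. S. Li, X. Zhang, D. Zhou, D. Cai. A new framework for determination of excitatory and inhibitory conductances using somatic clamp. arXiv:1710.05113 (2017).
2. S. Li, N. Liu, L. Yao, X. Zhang, D. Zhou, D. Cai. Determination of effective synaptic conductances using somatic voltage clamp. *PLoS Comput. Biol.* 15 (2019).
3. Z. Wang, D. W. McLaughlin, D. Zhou, S. Li. Overcoming the space clamp effect: reliable recovery of local and effective synaptic conductances of neurons. *Proc. Natl. Acad. Sci. USA* 122 (2025).
4. N. Spruston, D. B. Jaffe, S. H. Williams, D. Johnston. Voltage- and space-clamp errors associated with the measurement of electrotonically remote synaptic events. *J. Neurophysiol.* 70 (1993).
5. S. R. Williams, S. J. Mitchell. Direct measurement of somatic voltage clamp errors in central neurons. *Nat. Neurosci.* 11 (2008).
6. N. T. Carnevale, D. Johnston. Electrophysiological characterization of remote chemical synapses. *J. Neurophysiol.* 47 (1982).
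7. C. Koch, R. Douglas, U. Wehmeier. Visibility of synaptically induced conductance changes: theory and simulations of anatomically characterized cortical pyramidal cells. *J. Neurosci.* 10 (1990).
8. M. Häusser, A. Roth. Estimating the time course of the excitatory synaptic conductance in neocortical pyramidal cells using a novel voltage jump method. *J. Neurosci.* 17 (1997).
9. W. Rall. Time constants and electrotonic length of membrane cylinders and neurons. *Biophys. J.* 9 (1969).
10. H. Agmon-Snir. A novel theoretical approach to the analysis of dendritic transients. *Biophys. J.* 69 (1995).
11. L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60 (2020).
12. H. J. Brown, Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178 (2024).
13. M. London, C. Meunier, I. Segev. Signal transfer in passive dendrites with nonuniform membrane conductance. *J. Neurosci.* 19 (1999).
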